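# An Elementary Proof of the Abstention-Odds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor wants to show that no union of $K$ score intervals gives a selective classifier coverage $\kappa$ at risk $\alpha$. Cieślak and Czyżewski (2026) proved that, at a small risk gap $\gamma$, this takes $K(1-\kappa)/(\kappa\gamma^2)$ samples up to logarithms, and that the exact intersection–union test (IUT) achieves this rate. We give a short, self-contained proof of their theorem, with the same logarithms, the same parameter range and constants uniform in $\kappa$. The lower bound uses two explicit trigonometric priors and exchanges them one score cell at a time. The upper bound is a union bound over intervals whose endpoints are observed scores. The proof needs no approximation theorem, duality, Poissonization or VC theory, and it treats high and low coverage floors together.

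## 1 Introduction

A selective classifier answers only when its score lies in an acceptance set. Suppose its vendor promises that some set from an agreed menu accepts enough inputs and makes few enough errors on them. To refute the promise, an auditor must exclude the whole menu. The IUT does so by testing each set separately. Its level does not depend on the menu, but the amount of data it needs does.

**The result in one line.** For unions of at most $K$ intervals, the main theorem of Cieślak and Czyżewski (2026), cited below as CC, gives the sample size

$$
N\asymp\frac{1-\kappa}{\kappa}\cdot\frac{K}{\gamma^2}\qquad\text{up to logarithms, for large }K\text{ and small }\gamma,
$$

both for the best valid audit and for the IUT. Theorem 1 is the precise statement.

**Contributions.** We reprove this theorem from the inequalities of Markov, Chebyshev and Cauchy–Schwarz. Table 1 compares the two proofs. Three changes account for the saving.

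1. *One centering for the upper bound* (Appendix B). An acceptance indicator with mean $q$ has variance $q(1-q)$. Centering it produces the abstention odds in a single calculation.
2. *One hard family for every floor* (Appendix C.2). We perturb a constant risk on a region of mass $\kappa(1-\kappa)$. One inequality, with its equality case, gives both feasibility and robust infeasibility.
3. *Explicit priors, compared at the given sample size* (Appendices C.1–C.2). A Fejér kernel supplies the moment-matched priors. The rejection probability of an audit is a polynomial in each cell's risk, and its high-order coefficients are small.

*Table 1: Ingredients of the two proofs.*

| Task | CC | This paper |
|---|---|---|
| Control the whole menu | Relative VC inequalities for four classes; two ranges of $\kappa$ | Markov's inequality and a union bound |
| Handle the binomial bounds | KL inversion with variance-sensitive widths | Chebyshev's inequality |
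| Construct the priors | Bernstein's approximation theorem and duality | Two explicit densities |
| Reach any floor | Paired cells, two paddings, a trimming argument | One family and one inequality |
| Compare the mixtures | Poissonization, a $\chi^2$ series, Hellinger tensorization | Cauchy–Schwarz, one cell at a time |

**Positioning.** The theorem belongs to CC, and we know of no other proof of it. We keep their broad plan: moment matching on part of the score line for the lower bound, and separate control of the overall error rate for the upper bound. Our tools are classical and are credited in Section 4. The contribution is the shorter argument assembled from them.

## 2 The audit problem

The data are $n$ i.i.d. pairs $(S_i,L_i)$, each a real score and a loss in $\{0,1\}$. The menu $\mathcal A_K$ consists of the unions of at most $K$ intervals. Under a law $P$, a rule $A$ has coverage $c_P(A)=P(S\in A)$ and risk $r_P(A)=P(L=1\mid S\in A)$. The *feasible* laws and the *robustly infeasible* laws are

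$$
\begin{aligned}
\mathcal H&=\{P:\ c_P(A)\ge\kappa\text{ and }r_P(A)\le\alpha\text{ for some }A\in\mathcal A_K\},\\
\mathcal P_\gamma&=\{P:\ r_P(A)\ge\alpha+\gamma\text{ for all }A\in\mathcal A_K\text{ with }c_P(A)\ge\kappa-\gamma\}.
\end{aligned}
$$

An audit is a test $\phi\in[0,1]$. Let $N(\mathcal P_\gamma,\mathcal H)$ be the least $n$ at which some audit rejects with probability at most $\delta$ throughout $\mathcal H$ and at least $\beta$ throughout $\mathcal P_\gamma$. Let $N_{\rm IUT}(\mathcal P_\gamma)$ be the least $n$ at which the following audit does so.

**The exact IUT.** Suppose $A$ accepts $T_A$ observations, of which $E_A$ are errors. Say that $A$ *survives* if

$$
\Pr\{\mathrm{Bin}(n,\kappa)\le T_A\}\ge\delta/2
\quad\text{and}\quad
\Pr\{\mathrm{Bin}(T_A,\alpha)\ge E_A\}\ge\delta/2,
\tag{1}
$$

with the observed counts held fixed. The IUT rejects when no rule survives. This is the test of CC. The two conditions say that the Clopper–Pearson upper bound on coverage is at least $\kappa$ and that the Clopper–Pearson lower bound on risk is at most $\alpha$, each at error $\delta/2$.

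**Proposition 1 (Level; Berger, 1982).** *The IUT has level at most $\delta$ over $\mathcal H$.*

*Proof.* Fix a feasible law and a rule $A$ that meets the contract under it. The two probabilities in (1) are then valid one-sided binomial $p$-values, the second conditionally on $T_A$. Each falls below $\delta/2$ with probability at most $\delta/2$. If neither does, $A$ survives. ∎

## 3 The abstention-odds law

We first state the power guarantee, which holds for every $K$.

**Proposition 2 (Power of the IUT).** *Let $K\ge1$, $\kappa\in(0,1)$, $0<\gamma\le\kappa/2$, $0\le\alpha\le1-\gamma$ and $0<\delta<\beta<1$. For a constant $C_0$ depending only on $(\delta,\beta)$, the IUT has power at least $\beta$ throughout $\mathcal P_\gamma$ whenever*

$$
n\ge C_0\,\frac{K(1-\kappa+\gamma)\log(e/(\kappa\gamma))+1}{\kappa\gamma^2}.
\tag{2}
$$

A surviving rule can be shrunk until its endpoints are observed scores. It then depends on at most $2K$ observations, and the others form an independent sample on which to evaluate it. A union bound over the endpoints completes the argument (Appendix B).

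**Theorem 1 (CC, Theorem 1).** *Fix $a\in(0,1/8]$ and $0<\delta<\beta<1$. There exist positive constants $c,c',C,K_0$, determined by $(a,\delta,\beta)$ alone, with the following property. If $\kappa\in(0,1)$, $\alpha\in[2a,1-2a]$, $K\ge K_0$ and $0<\gamma\le c'\min\{\kappa,1-\kappa\}/\log K$, then*

$$
\frac{cK(1-\kappa)}{\kappa\gamma^2\log K}
\le N(\mathcal P_\gamma,\mathcal H)
\le N_{\rm IUT}(\mathcal P_\gamma)
\le\frac{C\{K(1-\kappa)\log(e/(\kappa\gamma))+1\}}{\kappa\gamma^2}.
$$

*The first inequality remains true when the auditor is told the score distribution.*

*Proof idea.* Start from uniform scores and a constant risk $p$. Divide a region of mass $\kappa(1-\kappa)$ into $K-1$ cells, and change the risk in cell $b$ to $p-\varepsilon x_b$, where $|x_b|\le1$. The best rule of coverage $\kappa$ takes the cells with $x_b>0$ and one unperturbed interval. Its risk is $p$ minus $\varepsilon(1-\kappa)$ times the average of the positive parts $(x_b)_+$.

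We draw the $x_b$ from one of two priors that share about $\log K$ moments, but whose mean positive parts differ by about $1/\log K$. Taking $\varepsilon\asymp\gamma\log K/(1-\kappa)$ creates the required risk gap. No audit can tell the priors apart while $n\varepsilon^2\kappa(1-\kappa)/K$ is below a small multiple of $\log K$, and this gives the lower bound. Appendix C contains the full proof.

**Reading the proof.** The odds have the same origin in both directions. The factor $\kappa(1-\kappa)$ is the variance of an acceptance indicator in the upper bound and the mass of the perturbed region in the lower bound. Converting an error mass to a conditional risk divides its variance by $\kappa^2$, leaving $(1-\kappa)/\kappa$.

## 4 Related work and limitations

Moment-matching lower bounds for nonsmooth functionals were developed by Lepski, Nemirovski and Spokoiny (1999) and by Cai and Low (2011), who also expand likelihood ratios in orthogonal functions. Lemma 2 is an explicit dual form, without the sharp constant, of Bernstein's (1914) lower bound for polynomial approximation of $|x|$. Integrating a function with Fourier coefficients of one sign against a modulated kernel is a classical device in approximation theory; compare Newman and Rivlin (1976). Kong and Valiant (2017) give other explicit moment-matched pairs, separated in Wasserstein distance. Exchanging coordinates one at a time is the standard hybrid argument. Issartel (2026) proves a related moment-matching bound for mixtures that do not factorize, in the setting of local privacy.

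Describing a rule by a few observations is sample compression (Littlestone and Warmuth, 1986). Maurer and Pontil (2009) give variance-sensitive compression bounds. Lemma 1 is a simple bound of that kind, which we prove directly.

**Limitations.** The logarithmic gap in Theorem 1 remains, and our constants are not optimized. We do not treat the other results of CC, including their separate proposition on general VC menus.

### AI use statement

This paper was written by an AI system. No step of the proof relies on a computer calculation.

## References

- R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 1982.
- S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37, 1914.
- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 2011.
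- D. Cieślak and A. Czyżewski. The price of choice in selective prediction. arXiv:2610.29067, 2026.
- Y. Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics* 45, 2017.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14, 1976.

## A Roadmap and notation

Appendix B proves Proposition 2, and Appendix C proves Theorem 1. Neither uses a result from the references.

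For a function $f$ of one observation, $Pf$ is its expectation and $P_nf$ is its sample mean. We write $\mathbf 1_A$ for $\mathbf 1\{S\in A\}$ and $x_+$ for $\max\{x,0\}$. Logarithms are natural unless a base is shown.

## B Proof of Proposition 2

### B.1 Rules with observed endpoints

Given a multiset $J$ of $2K$ indices from $\{1,\dots,n\}$, sort the corresponding scores as $s_1\le\dots\le s_{2K}$. Define the *sample rule*

$$
A_J=[s_1,s_2]\cup\dots\cup[s_{2K-1},s_{2K}]\in\mathcal A_K.
$$

Every $A\in\mathcal A_K$ with $T_A>0$ accepts the same observations as some sample rule. To see this, list a lowest and a highest observation (possibly the same one) in each component of $A$ that contains data. Then extend the list to length $2K$ with copies of its lowest entry. The number of added copies is even, so the original endpoints stay paired.

**Lemma 1 (Centered deviations).** *Let $h$ be a function of $(S,L)$ with $|h|\le1$, and let $\lambda,t\in(0,1]$. Except with probability at most $(30/(\lambda t))^{2K}e^{-n\lambda t/2}$, every sample rule $A$ satisfies*

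$$
(P_n-P)[(\mathbf 1_A-q)h]\le\lambda q(1-q)+t,\qquad\text{where }q=c_P(A).
\tag{3}
$$

*Proof.* For a fixed set $A$, put $f=(\mathbf 1_A-q)h$. Then $|f|\le1$ and $Pf^2\le q(1-q)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
Pe^{\lambda f}\le\exp\{\lambda Pf+\lambda^2q(1-q)\}.
$$

Thus $Y_A=\lambda(f-Pf)-\lambda^2q(1-q)$ satisfies $Pe^{Y_A}\le1$ and $Y_A\le2$. Inequality (3) fails exactly when $\sum_iY_A(S_i,L_i)>n\lambda t$.

Now fix $J$ and condition on the observations it indexes. They determine $A_J$ and contribute at most $4K$ to this sum. The other observations remain i.i.d. with law $P$. By Markov's inequality applied to the exponential of the sum, $A_J$ violates (3) with probability at most $e^{4K-n\lambda t}$.

The number of multisets $J$ is the coefficient of $z^{2K}$ in $(1-z)^{-n}$. For $0<z\le1/2$ it is therefore at most $z^{-2K}(1-z)^{-n}\le z^{-2K}e^{2nz}$. Take $z=\lambda t/4$, apply the union bound, and use $4e^2<30$. ∎

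### B.2 Power of the IUT

Fix $P\in\mathcal P_\gamma$, assume (2), and put

$$
h=\alpha+\frac\gamma2-L,\qquad
\lambda=\frac{\gamma}{10(1-\kappa+\gamma)},\qquad
t=\frac{\kappa\gamma}{10}.
$$

**Step 1: what survival implies.** If $C_0>4/\delta$, every surviving rule satisfies

$$
P_n\mathbf 1_A\ge\kappa-\gamma/2
\quad\text{and}\quad
P_n(\mathbf 1_Ah)\ge0.
\tag{4}
$$

If the first inequality fails, Chebyshev's inequality bounds the first probability in (1) by $1/(n\gamma^2)<\delta/2$. If the first holds and the second fails, then $T_A\ge n\kappa/2$ and $E_A>(\alpha+\gamma/2)T_A$. Chebyshev's inequality then bounds the second probability in (1) by $1/(T_A\gamma^2)\le2/(n\kappa\gamma^2)<\delta/2$.

A rule satisfying (4) has $T_A>0$. So the IUT rejects whenever no *sample* rule satisfies (4).

**Step 2: a likely event.** Let $\Omega$ be the event that $(P_n-P)h\le\gamma/10$ and that the conclusion of Lemma 1 holds both for $h$ and for the constant function $1$. By Chebyshev's inequality and $\lambda t\ge\kappa\gamma^2/100$,

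$$
\Pr(\Omega^c)\le\frac{25}{n\gamma^2}
+2\exp\left\{2K\log\frac{3000}{\kappa\gamma^2}-\frac{n\kappa\gamma^2}{200(1-\kappa+\gamma)}\right\}.
$$

We have $\log(3000/(\kappa\gamma^2))\le9\log(e/(\kappa\gamma))$. Hence, for $C_0\ge3600$, condition (2) gives $\Pr(\Omega^c)\le25/C_0+2e^{-C_0/200}$. Choose $C_0$ large enough that this is at most $1-\beta$.

**Step 3: rejection on $\Omega$.** Let $A$ be a sample rule with coverage $q$. If $q<\kappa-\gamma$, use (3) for the constant function. Since $q+\lambda(1-q)$ increases with $q$,

$$
P_n\mathbf 1_A\le q+\lambda(1-q)+t\le\kappa-\gamma+\frac\gamma{10}+\frac\gamma{10}<\kappa-\frac\gamma2.
$$

If $q\ge\kappa-\gamma$, robust infeasibility gives $P(\mathbf 1_Ah)\le-q\gamma/2$. Also $\lambda(1-q)\le\gamma/10$, and $t\le q\gamma/5$ because $q\ge\kappa/2$. Therefore

$$
\begin{aligned}
P_n(\mathbf 1_Ah)
&=P(\mathbf 1_Ah)+q\,(P_n-P)h+(P_n-P)[(\mathbf 1_A-q)h]\\
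&\le q\gamma\left(-\tfrac12+\tfrac1{10}+\tfrac1{10}+\tfrac15\right)<0.
\end{aligned}
$$

In both cases (4) fails, so the IUT rejects on $\Omega$. ∎

## C Proof of Theorem 1

### C.1 Two explicit priors

**Lemma 2 (Matching moments).** *For each integer $m\ge1$ there are probability laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $2m$ and for which*

$$
\mathbb E_{\nu_0}X_+-\mathbb E_{\nu_1}X_+\ge\frac1{60m}.
$$

*Proof.* The Fejér kernel $W(\theta)=\frac1m\big|\sum_{j=1}^me^{2\mathrm ij\theta}\big|^2$ is nonnegative and has average $1$ on $[0,2\pi]$. Expanding the square, multiplying by $e^{4\mathrm im\theta}$ and taking real parts gives

$$
W(\theta)\cos(4m\theta)=\frac1m\sum_{j,k=1}^m\cos(\omega_{jk}\theta),
\qquad\omega_{jk}=4m+2(j-k).
\tag{5}
$$

Each $\omega_{jk}$ is an even integer strictly between $2m$ and $6m$. So (5) is orthogonal to $\sin^d\theta$ for $0\le d\le2m$. It follows that

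$$
\frac{W(\theta)\{1-\cos(4m\theta)\}}{2\pi}
\qquad\text{and}\qquad
\frac{W(\theta)\{1+\cos(4m\theta)\}}{2\pi}
$$

are probability densities on $[0,2\pi]$, and that the resulting laws $\nu_0$ and $\nu_1$ of $X=\sin\theta$ share their first $2m$ moments. For even $\omega$, we have $\int_0^\pi\sin\theta\cos(\omega\theta)\,d\theta=-2/(\omega^2-1)$. Hence

$$
\mathbb E_{\nu_0}X_+-\mathbb E_{\nu_1}X_+
=\frac2{\pi m}\sum_{j,k=1}^m\frac1{\omega_{jk}^2-1}
\ge\frac1{18\pi m}\ge\frac1{60m}.\qquad∎
$$

### C.2 The two bounds

Take $c'=a/1440$ and $c=10^{-7}a$. For $K\ge2$, put

$$
B=K-1,\qquad m=\lceil\log_2K\rceil\le3\log K,\qquad g=\frac1{240m}.
$$

The hypothesis on $\gamma$ implies

$$
\gamma\le\tfrac12\,a\,g\min\{\kappa,1-\kappa\}.
\tag{6}
$$

**Upper bound.** By (6), Proposition 2 applies and $1-\kappa+\gamma\le2(1-\kappa)$. Together with Proposition 1, this gives the second and third inequalities of the theorem.

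**Lower bound, Step 1: the hard family.** Take $\nu_0,\nu_1$ from Lemma 2 and let $u=\mathbb E_{\nu_0}X_+-g$. Then $\mathbb E_{\nu_1}X_+\le u-3g$, and in particular $u\in[0,1]$. Set

$$
w=\kappa(1-\kappa),\qquad
\varepsilon=\frac{\gamma}{(1-\kappa)g},\qquad
p=\alpha+\frac\gamma g\,u.
$$

Divide $[0,w)$ into $B$ equal intervals $I_1,\dots,I_B$. For $x\in[-1,1]^B$, let $P_x$ have $S\sim\mathrm{Unif}[0,1]$ and

$$
P_x(L=1\mid S)=
\begin{cases}
p-\varepsilon x_b,&S\in I_b,\\
p,&S\in[w,1].
\end{cases}
$$

By (6), $0\le p-\alpha\le\varepsilon\le a/2$, so these probabilities lie in $[a,1-a]$.

**Step 2: feasibility depends on one average.** Let $F(x)=B^{-1}\sum_b(x_b)_+\in[0,1]$. The perturbation lowers the error mass of any set by at most $\varepsilon wF(x)$. So every measurable $A$ of coverage $q>0$ satisfies

$$
r_{P_x}(A)\ge p-\frac{\varepsilon wF(x)}q
=\alpha+\frac\gamma g\left(u-\frac\kappa qF(x)\right).
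\tag{7}
$$

Equality holds when $A$ consists of the cells with $x_b>0$ and a subinterval of $[w,1]$. Such a set has at most $K$ components. Since $w\le\kappa\le1-w$, the subinterval can be chosen to make $q=\kappa$. Therefore

$$
F(x)\ge u\quad\Longrightarrow\quad P_x\in\mathcal H.
\tag{8}
$$

If $q\ge\kappa-\gamma$, then (6) gives $\kappa/q\le1+2\gamma/\kappa\le1+g$, so $\kappa F(x)/q\le F(x)+g$. Inequality (7) now yields

$$
F(x)\le u-2g\quad\Longrightarrow\quad P_x\in\mathcal P_\gamma.
\tag{9}
$$

Under $\nu_0^{\otimes B}$ the mean of $F$ is $u+g$, and under $\nu_1^{\otimes B}$ it is at most $u-3g$. Both variances are at most $1/B$. By Chebyshev's inequality, the condition in (8) under the first prior, and the condition in (9) under the second, each fail with probability at most $1/(Bg^2)$.

**Step 3: changing the prior in one cell.** Let $\phi$ be any audit using

$$
n\le\frac{cK(1-\kappa)}{\kappa\gamma^2\log K}
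$$

observations, and write $\Phi(x)=\mathbb E_{P_x^n}\phi$. Fix a cell $b$ and all the other coordinates of $x$. Let $R$ be the law obtained by setting $x_b=0$. Then

$$
\frac{dP_x}{dR}=1+x_b\psi,\qquad
\psi=\varepsilon\,\mathbf 1_{I_b}\,\frac{p-L}{p(1-p)}.
$$

Under $R$, the function $\psi$ has mean zero and variance $v=\varepsilon^2w/\{Bp(1-p)\}$. Using $B\ge K/2$, $p(1-p)\ge a/2$ and $m\le3\log K$, we get

$$
nv\le\frac{4c}{ag^2\log K}\le12\cdot240^2\cdot10^{-7}\,m\le\frac m8.
$$

Write $\psi_i=\psi(S_i,L_i)$. Expanding the likelihood ratio $\prod_i(1+x_b\psi_i)$ gives

$$
\Phi(x)=\sum_{j=0}^n\Phi_jx_b^j,\qquad
\Phi_j=\mathbb E_{R^n}\Big[\phi\sum_{\substack{J\subseteq\{1,\dots,n\}\\|J|=j}}\ \prod_{i\in J}\psi_i\Big].
$$

Products over distinct subsets $J$ are orthogonal under $R^n$, and each product of $j$ factors has second moment $v^j$. For $2m<j\le n$, Cauchy–Schwarz gives

$$
|\Phi_j|\le\left\{\binom njv^j\right\}^{1/2}
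\le\left(\frac{e\,nv}j\right)^{j/2}
\le\left(\frac e{16}\right)^{j/2}\le2^{-j}.
$$

The moments of $\nu_0$ and $\nu_1$ agree up to order $2m$, and higher moments differ by at most $2$. So the averages of $\Phi$ over $x_b\sim\nu_0$ and over $x_b\sim\nu_1$ differ by at most

$$
2\sum_{j>2m}2^{-j}=2\cdot4^{-m}\le\frac2{K^2},
$$

whatever the other coordinates are.

**Step 4: conclusion.** Replace $\nu_0$ by $\nu_1$ in the $B$ coordinates, one after another. Step 3 gives

$$
\mathbb E_{\nu_1^{\otimes B}}\Phi-\mathbb E_{\nu_0^{\otimes B}}\Phi\le\frac2K.
$$

Suppose $\phi$ has level $\delta$ and power $\beta$. By Step 2, the first expectation is at least $\beta-1/(Bg^2)$ and the second is at most $\delta+1/(Bg^2)$. Hence

$$
\beta-\delta\le\frac2K+\frac{2(720\log K)^2}{K-1}.
$$

This is false for all $K\ge K_0$, where $K_0$ depends only on $\beta-\delta$. The first inequality of the theorem follows. Every law $P_x$ has uniform scores, so the argument also applies to an auditor who knows the score distribution. ∎
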